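# Gaussian Belief Path Length: Continuity without Losslessness and Counterexamples to the Asymptotic Optimality of IG-RRT*

Claude

*Autonomous unpublished manuscript*

**Abstract**—Pedram, Funada, and Tanaka measure a path of Gaussian beliefs by its travel distance plus $\alpha$ times the information needed to follow it. They proved that this length is continuous in total variation among finitely lossless paths with covariances bounded below, and conjectured that their planner, IG-RRT*, is asymptotically optimal. We remove both hypotheses of the continuity theorem in every dimension. For covariances bounded below, we give a Lipschitz estimate for the information term that is sharp to first order. For paths of finite length with continuous means, we determine exactly when pointwise convergence preserves the length. We then disprove the conjecture. In an obstacle-free cube of any dimension, with covariances sampled uniformly from an explicit truncated cone and $\alpha$ sufficiently large, the basic IG-RRT* algorithm stays bounded away from the optimal cost with positive probability. In dimension one, or if the covariance is instead sampled with uniformly distributed trace, this holds for every $\alpha>0$.

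## I. Introduction

A robot that is unsure of its position can plan both where its mean goes and how large its covariance may become. Pedram, Funada, and Tanaka [1] expressed this as a shortest path problem for an asymmetric distance that charges for travel and for entropy reduction. They proposed the information-geometric RRT* algorithm (IG-RRT*) to solve it.

Their main analytical result [1, Theorem 3] states that the path length is continuous in total variation on the *finitely lossless* paths of bounded variation with $P(t)\succeq\rho I$, where $\rho>0$. Losslessness means that the covariance grows no faster than the process noise dictates. Finite losslessness imposes this on the chords of all sufficiently refined partitions.

### A. Motivation

This result leaves three questions open. First, can finite losslessness be dropped? Arbitrarily small perturbations destroy it, and it fails even for a robot that follows a circular arc without sensing.

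Second, is convergence in total variation needed? Paths that sense more and more frequently need not converge in that norm to their continuously sensing limit.

Third, the theorem was intended as a step toward the asymptotic optimality of IG-RRT*, which is conjectured in [1, Sections IV-D and VI]. Is the conjecture true?

### B. Related Work

*1) Continuity of the path length:* In dimension one, Pedram, Stefan, Funada, and Tanaka [2] proved continuity without losslessness for covariances bounded below. In higher dimensions, the best result known to us is [1, Theorem 3], which is used with the same hypotheses in [3]. Integral formulas for differentiable lossless paths appear in [1], [2]. The principle that convergence of lengths strengthens weak convergence is classical; see Reshetnyak [4].

*2) Guarantees for sampling-based planners:* RRT* is due to Karaman and Frazzoli [5]. Solovey et al. [6] found a gap in its analysis and gave a proof for a larger radius, using chains of samples ordered in time. Such chains also appear in our proof. Kunz and Stilman [7] showed that a kinodynamic variant of RRT is not probabilistically complete. Their example relies on a fixed time step and best-input extension.

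*3) Minimum sensing planners:* Zinage, Pedram, and Tanaka [3] established asymptotic optimality for a roadmap planner, IG-PRM*, and cite the statement for IG-RRT* as a conjecture. The smoothing method of [8] is initialized by IG-RRT*, which that paper describes as asymptotically optimal.

### C. Proposed Approach

The proof in [1] differentiates log-determinants, which represent the cost only for lossless transitions. We compare generalized eigenvalues by the Courant–Fischer principle, which treats all transitions alike. We then split the information term into process noise, discarded information, and a boundary term.

The counterexamples use the fact that discarding information is free. A node with a small covariance is therefore close to every belief with a larger covariance at a nearby position. Such nodes win the nearest-neighbor query and then fail the losslessness test, so they keep the other nodes from being extended.

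### D. Contribution

- **(a)** The length is continuous, with values in $[0,\infty]$, on all belief paths of bounded variation. For covariances bounded below, its information term satisfies an estimate that is sharp to first order (Theorem 1).
- **(b)** Among paths of finite length with continuous means, we give a necessary and sufficient condition for the length to converge under pointwise convergence. For lossless paths, the condition is convergence of the travel distance (Theorem 2).
- **(c)** With its published step size, [1, Algorithm 1] is in general neither asymptotically optimal nor probabilistically complete. Theorem 3 gives counterexamples in every dimension, for the sampling distributions and weights $\alpha$ specified there. They hold for every connection radius.

### E. Outline of the Paper

Section II recalls the setting. Section III states the continuity results, and Section IV treats the algorithm. Section V lists open cases. The theorems are proved in the appendices.

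### F. Notation and Convention

We write $\mathbb S^d_{++}$ for the positive definite matrices, $\bar\sigma$ for the spectral norm, $z^+=\max\{z,0\}$, and $m=d(d+1)/2$. For $b=(x,P)$, let $|b|=\|x\|+\bar\sigma(P)$. The noise intensity $W\succ0$ and the weight $\alpha>0$ are fixed.

## II. Preliminaries

### A. Gaussian Belief Space and Quasi-pseudometric

For $A,B\succ0$, define
$$\delta(A,B)=\frac12\sum_{i=1}^d\big(\log\lambda_i(B^{-1}A)\big)^+ .$$
This function is locally Lipschitz, nondecreasing in $A$, and nonincreasing in $B$. It satisfies
$$\delta(A,B)-\delta(B,A)=\frac12\log\frac{\det A}{\det B},\qquad A\preceq e^{2\delta(A,B)}B. \tag{1}$$
By [1, Lemma 1], the distance of [1] from $b=(x,P)$ to $b'=(x',P')$ in $\mathbb B=\mathbb R^d\times\mathbb S^d_{++}$ is
$$\mathcal D(b,b')=\|x'-x\|+\alpha\,\delta(\hat P,P'),\qquad \hat P=P+\|x'-x\|W .$$
It satisfies the triangle inequality for every $\alpha>0$ [1, Theorem 1]. Dividing by $\alpha$ and letting $\alpha\to\infty$ shows that the information term alone does too.

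### B. Path Length

Consider a path $\gamma=(x,P):[0,T]\to\mathbb B$ and a partition $0=t_0<\dots<t_K=T$. Write $(x_k,P_k)=\gamma(t_k)$, $a_k=\|x_{k+1}-x_k\|$, and $\hat P_{k+1}=P_k+a_kW$.

The length $c(\gamma)$ is the supremum of $\sum_k\mathcal D(\gamma(t_k),\gamma(t_{k+1}))$ over partitions. Both parts of this sum increase under refinement, so
$$c=\ell+\alpha J,\qquad \ell(\gamma)=\sup\sum_k a_k,\qquad J(\gamma)=\sup\sum_k\delta(\hat P_{k+1},P_{k+1}).$$
Both $\ell$ and $J$ are additive over adjacent intervals. As suprema of continuous functions, they are lower semicontinuous under pointwise convergence. By (1),
$$P(s)\preceq e^{2J(\gamma|_{[s,t]})}P(t)\qquad(s<t). \tag{2}$$

### C. Lossless Paths

A transition $b\to b'$ is *lossless* if $P'\preceq\hat P$. Put $\ell(t)=\ell(\gamma|_{[0,t]})$. A path is *lossless* if
$$P(t)\preceq P(s)+(\ell(t)-\ell(s))W\qquad\text{for all }s<t.$$
It is *finitely lossless* if all transitions in all refinements of some partition are lossless. The latter condition implies the former.

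### D. Topology on the Path Space

Following [1], let
$$|\gamma|_{\rm TV}=\bar\sigma(W)\|x(0)\|+\bar\sigma(P(0))+\sup\sum_k\big[\bar\sigma(W)a_k+\bar\sigma(P_{k+1}-P_k)\big].$$
The same formula applies to differences of paths. The belief paths of finite norm form the set $\mathcal{BV}[0,T]$.

## III. Continuity of the Path Length

### A. Convergence in Total Variation

The first theorem allows jumps in both mean and covariance and assumes no form of losslessness.

**Theorem 1.**

(a) *Let $\gamma,\gamma'\in\mathcal{BV}[0,T]$ and $\epsilon=|\gamma'-\gamma|_{\rm TV}$. If $P'(t)\succeq\rho I$ for all $t$, where $\rho>0$, then*
$$d+2J(\gamma')\le\Big(1+\frac\epsilon\rho\Big)\big(d+2J(\gamma)\big). \tag{3}$$
*If also $P(t)\succeq\rho I$ for all $t$, then both lengths are finite and*
$$|c(\gamma')-c(\gamma)|\le\Big(\frac1{\bar\sigma(W)}+\frac{\alpha\,(d+2J(\gamma))}{2\rho}\Big)\epsilon. \tag{4}$$

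(b) *The map $c:\mathcal{BV}[0,T]\to[0,\infty]$ is continuous.*

(c) *For all $\rho,\epsilon>0$ and $J_0\ge0$, there is a pair as in (a) with $J(\gamma)=J_0$ for which the two sides of (3) differ by at most $d\epsilon^2/(2\rho^2)$.*

*Proof.* See Appendix A. ∎

### B. Pointwise Convergence

Let $\mathcal C$ be the set of paths of finite length whose mean is continuous. Their covariances may jump. Define the *information loss* of $\gamma\in\mathcal C$ by
$$F(\gamma)=\lim\sum_k\delta(P_{k+1},\hat P_{k+1}),$$
where the limit is taken under refinement of partitions. The arguments of $\delta$ are in the opposite order from those in $J$.

**Theorem 2.**

(a) *For $\gamma\in\mathcal C$, the limit $F(\gamma)$ exists, is finite, and vanishes exactly when $\gamma$ is lossless. Moreover,*
$$J(\gamma)=F(\gamma)+\frac12\int_0^T\operatorname{Tr}\big(P(t)^{-1}W\big)\,d\ell(t)+\frac12\log\frac{\det P(0)}{\det P(T)}. \tag{5}$$

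(b) *Let $\gamma_n,\gamma\in\mathcal C$, and suppose that $\gamma_n(t)\to\gamma(t)$ for every $t$. Then*
$$c(\gamma_n)\to c(\gamma)\iff \ell(\gamma_n)\to\ell(\gamma)\ \text{ and }\ F(\gamma_n)\to F(\gamma).$$

(c) *If the paths $\gamma_n$ in (b) are lossless, then $c(\gamma_n)\to c(\gamma)$ if and only if $\ell(\gamma_n)\to\ell(\gamma)$.*

*Proof.* See Appendix B. ∎

**Remark 1.** Let the mean follow a line at unit speed, and let $P_n(t)=P_0+(t-\lfloor nt\rfloor/n)W$. This robot senses after each distance $1/n$. The paths converge pointwise to the path with constant covariance $P_0$, and their lengths converge by Theorem 2(c). Their total variation distance from the limit tends to $2T\bar\sigma(W)$, so continuity in that norm does not cover this example.

## IV. Algorithm

### A. Basic Algorithm

We need only the rule by which [1, Algorithm 1] creates nodes. It starts from $B=\{b_0\}$. When $B$ has $n$ nodes, an iteration proceeds as follows.

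1. Draw an independent sample $b$.
2. Choose $b_{\rm near}\in B$ minimizing $\mathcal D(\cdot,b)$, with any fixed rule for ties.
3. Set $b_{\rm new}=b_{\rm near}+\tau(b-b_{\rm near})$, where $\tau=\min\{1,\eta_n/\mathcal D(b,b_{\rm near})\}$.
4. If $b_{\rm near}\to b_{\rm new}$ is lossless and collision-free, insert $b_{\rm new}$, choose its parent, and rewire.

Nodes are never moved or deleted. The published step size is
$$\eta_n=\min\{ED_{\min},\ r(\log n/n)^{1/d}\}, \tag{6}$$
with positive constants $ED_{\min}$ and $r$. As (6) vanishes at $n=1$, we take $\eta_1$ to be any positive number. Our results also hold if step 3 uses $\mathcal D(b_{\rm near},b)$.

### B. Sampling Distributions

The covariance distribution is left unspecified in [1]. Fix $\rho,R>0$ and $0<\theta<1/d$, and consider the convex body
$$\mathcal K=\{(x,\rho I+Q):\ x\in[0,1]^d,\ \ Q\succeq\theta\operatorname{Tr}(Q)I,\ \ 0\le\operatorname{Tr}Q\le R\}.$$
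Any compact set of covariances $P\succ\rho I$ is included once $\theta$ is small and $R$ is large.

For $1\le\nu\le m$, let $\mu_\nu$ be the probability measure on $\mathcal K$ with density proportional to $(\operatorname{Tr}Q)^{\nu-m}$. Thus $\mu_m$ is uniform on $\mathcal K$, while under $\mu_1$ the trace is uniformly distributed. The two coincide when $d=1$.

### C. Failure of Asymptotic Optimality

**Theorem 3.** *Run the algorithm without obstacles from $b_0=(x_0,P_0)\in\mathcal K$, where $P_0\ne\rho I$, with samples from $\mu_\nu$. Suppose that $\eta_n>0$ and*
$$\liminf_{n\to\infty}\ \eta_n\,(n/\log n)^{1/p}>0, \tag{7}$$
*in one of the following cases:*

- *(i) $p=d+\nu-1$, and $\alpha>0$ is arbitrary;*
- *(ii) $p=d$, $\nu=m$, and $\alpha\ge\alpha_0$, where $\alpha_0$ depends only on $d,W,\rho,\theta,R$.*

*Then for every $\zeta>0$, with positive probability, every node $(x,P)$ ever created satisfies*
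$$\|x-x_0\|\le\zeta\qquad\text{or}\qquad\bar\sigma(P-\rho I)\le\zeta .$$

*Proof.* See Appendix C. ∎

The published step size (6) is covered, for all $r$ and $ED_{\min}$, by case (ii) and by case (i) with $\nu=1$. Under uniform sampling, case (i) also covers, for every $\alpha$, constant step sizes and the exponents $1/(d+m)$ and $1/(d+m+1)$. These are the exponents that [5] and [6] suggest for a space of dimension $d+m$.

**Corollary 1.** *In the setting of Theorem 3, let the target be $X_{\rm goal}\times\mathbb S^d_{++}$, where $X_{\rm goal}\subset[0,1]^d$ is closed, nonempty, and at distance $L>0$ from $x_0$. The optimal cost is $L$. For every $\epsilon>0$, with positive probability, every solution ever returned costs at least*
$$L+\frac\alpha2\log\det\frac{P_0+LW}{\rho}-\epsilon .$$
*If the target is instead a sufficiently small ball around $(x_1,P_0+\|x_1-x_0\|W)$, where $x_1\neq x_0$, then with positive probability no solution is ever returned.*

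*Proof.* Moving straight to the goal without sensing costs $L$, and no path costs less. On the event of Theorem 3 with $\zeta<L$, a target node $b=(x,P)$ has $\bar\sigma(P-\rho I)\le\zeta$. By the triangle inequality, every chain from $b_0$ to $b$ costs at least
$$\mathcal D(b_0,b)\ge L+\frac\alpha2\log\det\frac{P_0+LW}{\rho+\zeta}.$$
Now choose $\zeta$ small. In the second claim, a small ball contains no belief allowed by Theorem 3 when $\zeta$ is small. ∎

These instances are not degenerate. If its end positions lie in the open cube, the optimal path lies in the interior of $\mathcal K$ for small $\theta$ and large $R$. Since Theorem 3 concerns only the node set, no change to parent selection or rewiring avoids the failure.

## V. Conclusion and Future Work

The belief path length is continuous in total variation without losslessness or a lower bound on the covariance. On $\mathcal C$, its behavior under pointwise convergence is determined by travel distance and information loss. The basic IG-RRT* algorithm can nevertheless fail, because its nearest-neighbor rule conflicts with its losslessness test.

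The following cases remain open:

- Theorem 3 does not cover uniform sampling with step size (6) when $d\ge2$ and $\alpha$ is small. Nor does it cover other supports, such as $\theta=0$ or the one used in [3].
- We prove that the failure probability is positive, but do not determine its size.
- The argument does not apply to [1, Algorithm 2] or to the planner of [2]. Both use a symmetric nearest-neighbor rule and omit the losslessness test.

## Appendix A. Proof of Theorem 1

*(a)* Fix a partition, and use primes for quantities belonging to $\gamma'$. Put $H_k=\hat P_{k+1}-P_{k+1}$, and let $\lambda_{k,i}$ be the ordered eigenvalues of $P_{k+1}^{-1}H_k$. Then
$$2\delta(\hat P_{k+1},P_{k+1})=\sum_i\log(1+\lambda_{k,i}^+).$$
Let $e_k$ be the $k$-th summand in the variation of $\gamma'-\gamma$. The triangle inequality gives $H_k'\preceq H_k+e_kI$, and $\sum_ke_k\le\epsilon$.

Since $\bar\sigma(P'(t)-P(t))\le\epsilon$, we have $P(t)\preceq\omega P'(t)$ with $\omega=1+\epsilon/\rho$. Hence, for $v\ne0$,
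$$\frac{v^\top H_k'v}{v^\top P_{k+1}'v}\le\omega\Big(\frac{v^\top H_kv}{v^\top P_{k+1}v}\Big)^++\frac{e_k}\rho .$$
The right side is a continuous nondecreasing function of the unprimed quotient. The Courant–Fischer principle therefore gives $\lambda'_{k,i}\le\omega\lambda_{k,i}^++e_k/\rho$.

For $y,z\ge0$, we have $\log(1+\omega y+z)\le\omega\log(1+y)+z$. Summing over $i$ and $k$ and taking the supremum over partitions gives
$$2J(\gamma')\le2\omega J(\gamma)+d\epsilon/\rho,$$
which is (3).

Suppose that both covariances are bounded below by $\rho I$. Comparing each path with a constant path in (3) shows that its length is finite. Applying (3) in both directions gives
$$2|J(\gamma')-J(\gamma)|\le\frac\epsilon\rho\big(d+2\min\{J(\gamma),J(\gamma')\}\big).$$
Together with $|\ell(\gamma')-\ell(\gamma)|\le\epsilon/\bar\sigma(W)$, this proves (4).

*(b)* If $c(\gamma)=\infty$, continuity at $\gamma$ follows from lower semicontinuity. Otherwise (2) gives $P(t)\succeq e^{-2J(\gamma)}P(0)\succeq2\rho I$ for some $\rho>0$. Then (4) applies whenever $|\gamma'-\gamma|_{\rm TV}\le\rho$.

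*(c)* Let $\gamma$ follow a segment of length $2J_0(\rho+\epsilon)/\operatorname{Tr}W$ with constant covariance $(\rho+\epsilon)I$. Obtain $\gamma'$ by changing the covariance to $\rho I$ for all $t>0$. Both paths are lossless, and $|\gamma'-\gamma|_{\rm TV}=\epsilon$. Formula (5), proved independently below, gives $J(\gamma)=J_0$ and $2J(\gamma')=2\omega J_0+d\log\omega$. The two sides of (3) differ by $d(\omega-1-\log\omega)\le d\epsilon^2/(2\rho^2)$. ∎

## Appendix B. Proof of Theorem 2

### A. Preparation

For $\gamma\in\mathcal C$, let $h(t)=\operatorname{Tr}(P(t)^{-1}W)$ and $\bar h=e^{2J(\gamma)}h(0)$. By (2), $h\le\bar h$, and for $s<t$,
$$h(t)-h(s)\le h(t)\big(1-e^{-2J(\gamma|_{[s,t]})}\big)\le2\bar h\,J(\gamma|_{[s,t]}).$$
The positive variation of $h$ is thus at most $2\bar hJ(\gamma)$. Since $h\ge0$,
$$\sup h\le\bar h,\qquad\operatorname{Var}(h)\le\bar h\,(1+4J(\gamma)). \tag{8}$$
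The function $\ell(t)$ is continuous because the mean is continuous and rectifiable.

### B. Proof of Part (a)

Put $\phi_k=\delta(P_{k+1},\hat P_{k+1})$. By (1),
$$\sum_k\delta(\hat P_{k+1},P_{k+1})=\sum_k\phi_k+\frac12\sum_k\log\det(I+a_kP_k^{-1}W)+\frac12\log\frac{\det P(0)}{\det P(T)}. \tag{9}$$
Let $l_k=\ell(t_{k+1})-\ell(t_k)\ge a_k$. Under refinement, $\max_kl_k\to0$ and $\sum_k(l_k-a_k)\to0$. Also,
$$0\le l_kh(t_k)-\log\det(I+a_kP_k^{-1}W)\le\bar h(l_k-a_k)+\tfrac12\bar h^2a_k^2,$$
and $\sum_kl_kh(t_k)$ differs from $\int h\,d\ell$ by at most $\operatorname{Var}(h)\max_kl_k$. Passing to the limit in (9) proves that $F(\gamma)$ exists, is finite, and satisfies (5).

If $\gamma$ is lossless, then $P_{k+1}\preceq\hat P_{k+1}+(l_k-a_k)W$. Hence $\phi_k\le\bar h(l_k-a_k)/2$, and $F(\gamma)=0$.

For any $\gamma\in\mathcal C$, (1) gives $P_{k+1}\preceq e^{2\phi_k}(P_k+a_kW)$. Iterating along partitions containing $s<t$ and passing to the limit gives
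$$P(t)\preceq e^{2F(\gamma)}\big(P(s)+(\ell(t)-\ell(s))W\big). \tag{10}$$
Thus $F(\gamma)=0$ implies losslessness.

### C. Proof of Parts (b) and (c)

If $c(\gamma_n)\to c(\gamma)$, lower semicontinuity forces both $\ell(\gamma_n)\to\ell(\gamma)$ and $J(\gamma_n)\to J(\gamma)$. We may therefore assume throughout that $\ell(\gamma_n)\to\ell(\gamma)$.

Lower semicontinuity on $[0,t]$ and $[t,T]$ then gives $\ell_n(t)\to\ell(t)$ for each $t$. The convergence is uniform, since the functions are monotone and the limit is continuous.

Suppose that $J(\gamma_n)$ is bounded. By (8), the functions $h_n$ have uniformly bounded suprema and variations. Integration by parts gives
$$\Big|\int h_n\,d(\ell_n-\ell)\Big|\le\|\ell_n-\ell\|_\infty\big(\sup h_n+\operatorname{Var}(h_n)\big)\to0 .$$
Dominated convergence gives $\int(h_n-h)\,d\ell\to0$. Hence, by (5),
$$J(\gamma_n)-F(\gamma_n)\to J(\gamma)-F(\gamma). \tag{11}$$
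This proves the forward implication in (b).

For the converse, it suffices by (11) to show that a bound $F(\gamma_n)\le\bar F$ implies a bound on $J(\gamma_n)$. By (2), $P(t)\succeq\rho I$ for some $\rho>0$. Fix a partition with $\bar\sigma(W)l_k\le\rho e^{-2\bar F}/4$ for all $k$. For all large $n$ and all $t\in[t_k,t_{k+1}]$, (10) gives
$$P_n(t)\succeq e^{-2\bar F}P_n(t_{k+1})-\big(\ell_n(t_{k+1})-\ell_n(t_k)\big)W\succeq\tfrac12\rho e^{-2\bar F}I .$$
Thus $h_n$ is uniformly bounded, and (5) bounds $J(\gamma_n)$.

For (c), the convergence $\ell_n(t)\to\ell(t)$ lets the losslessness inequality pass to the limit. Hence $F(\gamma_n)=F(\gamma)=0$, and (b) applies. ∎

## Appendix C. Proof of Theorem 3

We first build, with positive probability, a fine net of nodes whose covariances are near $\rho I$. We then show that this net refines so quickly that all later nodes stay close to the initial ones.

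### A. Preparation

Put $q=d+\nu$ and $\underline x=(x,\rho I)$. The positive constants $C$ and $\kappa$ may change between occurrences. They never depend on the node set or on the integers $k,k_0$ below.

Write $Q=u\Theta$ with $u=\operatorname{Tr}Q$. Under $\mu_\nu$, the variables $x,u,\Theta$ are independent, and $u$ has density $\nu u^{\nu-1}/R^\nu$. For $b'\in\mathcal K$, $x\in[0,1]^d$, and $s>0$,
$$\mu_\nu\{|b-b'|\le s\}\le Cs^q,\qquad\mu_\nu\{|b-\underline x|<s\}\ge\min\{1,\kappa s^q\}. \tag{12}$$
The second bound follows from the density of $u$. So does the first when $\bar\sigma(Q')\le2s$. When $\bar\sigma(Q')>2s$, the density of $\mu_\nu$ on the ball is at most $Cs^{\nu-m}$, which again gives the first bound.

On $\mathcal K$, we have $\mathcal D(b,b')\le C|b-b'|$. For a lossless transition $b\to b'$ in $\mathcal K$, the eigenvalues of $P'^{-1}\hat P$ lie in a fixed bounded subinterval of $[1,\infty)$. For such transitions, therefore,
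$$\bar\sigma(\hat P-P')\le C_0\,\delta(\hat P,P'),\qquad|b-b'|\le C\,\mathcal D(b,b'), \tag{13}$$
where $C_0$ is independent of $\alpha$.

Call a sample $b$ *admissible* if $b_{\rm near}\to b$ is lossless. Scaling by $\tau>0$ does not change the outcome of the losslessness test.

The *unscaled process* is the algorithm with $\tau=1$, so it inserts exactly the admissible samples. It agrees with the actual algorithm as long as every admissible sample satisfies
$$\max\{\mathcal D(b_{\rm near},b),\ \mathcal D(b,b_{\rm near})\}\le\eta_n. \tag{14}$$
We analyze the unscaled process and verify (14) at the end. For the current node set $B$, define
$$f(x)=\min_{b'\in B}|b'-\underline x|,\qquad x\in[0,1]^d.$$
This function can only decrease as nodes are inserted.

**Lemma 1.** *The following hold for the unscaled process, with $C_1$ independent of $\alpha$.*

(a) *After a sample $b$ has been processed, $f(x)\le C_1|b-\underline x|$ for all $x$.*

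(b) *If $b=(x,P)$ is admissible, then $|b-b_{\rm near}|$ and both distances in (14) are at most $Cf(x)$.*

(c) *The probability that the next sample is admissible is at most $C\int f(x)\,dx$.*

(d) *If $b=(x,P)$ is admissible and $b_{\rm near}=(x',P')$, then*
$$\bar\sigma(P-\rho I)\le C_1f(x)\quad\text{or}\quad\|x-x'\|+\alpha\,\bar\sigma\big(P'+\|x-x'\|W-P\big)\le C_1f(x). \tag{15}$$

*Proof.* (a) Let $\kappa_0=\min\{\theta,\lambda_{\min}(W)\}$, and let $f$ refer to the node set before $b$ is processed. If $|b-\underline x|>\kappa_0f(x)/2$, the claim already holds. Otherwise write $b=(y,\rho I+Q)$. Every node $(x',\rho I+Q')$ satisfies $\|x'-y\|+\bar\sigma(Q')\ge f(x)/2$, so
$$Q'+\|x'-y\|W\succeq\tfrac12\kappa_0f(x)I\succeq Q .$$
Thus $b$ is inserted whichever node is nearest, and the claim follows.

(b) Let $b^*$ attain $f(x)$. By monotonicity of $\delta$,
$$\mathcal D(b_{\rm near},b)\le\mathcal D(b^*,b)\le\mathcal D(b^*,\underline x)\le Cf(x).$$
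The other two bounds follow from (13).

(c) Fix $x$ and $\Theta$, and let $v(u)=\min_{b'\in B}\mathcal D(b',(x,\rho I+u\Theta))$. This function is nonnegative, nonincreasing, and Lipschitz, and $v(0)\le Cf(x)$.

Since $\Theta\succ0$, the losslessness inequality is strict at every admissible $u$, apart from at most one value per node. Where it is strict, the transition from the same node remains lossless when $u$ increases slightly. At almost every admissible $u$, therefore,
$$v'(u)\le-\frac\alpha2\operatorname{Tr}\big((\rho I+u\Theta)^{-1}\Theta\big)\le-\frac{\alpha}{2(\rho+R)} .$$
The admissible values of $u$ thus have Lebesgue measure at most $Cf(x)$. The density of $u$ is bounded because $\nu\ge1$. Integrating over $x$ and $\Theta$ proves the claim.

(d) Let $w=\max\{1,\bar\sigma(W)\}$, and let $b^*=(x^*,P^*)$ attain $f(x)$. If $\bar\sigma(P-\rho I)\le wf(x)/\theta$, the first alternative holds. Otherwise
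$$P\succeq(\rho+wf(x))I\succeq P^*+\|x-x^*\|W .$$
Then $\mathcal D(b_{\rm near},b)\le\mathcal D(b^*,b)=\|x-x^*\|\le f(x)$, and the first bound in (13) gives the second alternative. ∎

### B. The Initial Nodes

By (7) and positivity of the step sizes,
$$\eta_n\ge\kappa(\log\bar n/\bar n)^{1/p}\qquad\text{whenever }n\le\bar n\text{ and }\bar n\ge3. \tag{16}$$
Put $\epsilon_k=2^{-k}$, fix a large integer $k_0$, and write $\epsilon=\epsilon_{k_0}$ and $Q_0=P_0-\rho I\succ0$. After $b_0$, list the following beliefs:

- first, $(x_0,\rho I+(1-i\epsilon)Q_0)$ for $i=1,\dots,1/\epsilon$;
- then $\underline x$ for the points $x\ne x_0$ of $(x_0+\epsilon\mathbb Z^d)\cap[0,1]^d$, ordered so that each is adjacent to $x_0$ or to an earlier grid point.

The list has at most $C\epsilon^{-d}$ members, all in the support of $\mu_\nu$. Each is within $C\epsilon$ of an earlier member. The transition to it from *every* earlier member is lossless with strict inequality.

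With positive probability, the first samples are within $\epsilon$ of the listed beliefs and close enough to retain these properties. They are then all admissible, and by (13) the distances in (14) are at most $C\epsilon$. Since $p\ge d$, (16) gives $\eta_n\ge\kappa k_0^{1/p}\epsilon$ during these iterations. Hence (14) holds for them if $k_0$ is large.

Condition on any such samples, and call them and $b_0$ the *initial nodes*. At this stage $f\le C\epsilon_{k_0}$. The constants in this bound and in the number of initial nodes are independent of $\alpha$.

### C. Later Nodes Stay Close to the Initial Nodes

Divide the remaining iterations into phases $k=k_0,k_0+1,\dots$, where phase $k$ has $N_k=\lceil\epsilon_k^{-q}\rceil$ iterations. Let $f_k$ be $f$ at the start of phase $k$, and let $n_k$ be the number of nodes at its end. The *generator* of a node is the node $b_{\rm near}$ used at its insertion.

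For $k>k_0$, let $M_k(x)$ be the distance from $\underline x$ to the set of samples of phase $k-1$. By Lemma 1(a) and (12),
$$f_k\le C_1M_k,\qquad\mathbb P\big(M_k(x)\ge z\epsilon_k\big)\le e^{-\kappa z^q}. \tag{17}$$
The function $M_k$ is 1-Lipschitz. A union bound over an $\epsilon_k$-net of the cube shows that, for a large constant $A$,
$$\sup_xf_k(x)\le Ak^{1/q}\epsilon_k \tag{18}$$
fails with probability at most $C2^{-k}$. For $k=k_0$, it holds by construction. Under (18), all three distances in Lemma 1(b) are at most $s_k:=Ck^{1/q}\epsilon_k$ throughout phase $k$.

By (12), the probability that phase $k$ contains $g+1$ samples, in time order, with consecutive distances at most $s_k$ is at most
$$\binom{N_k}{g+1}(Cs_k^q)^g\le N_k\,(Ck/g)^g .$$
This is at most $2^{-k}$ when $g$ is a sufficiently large constant multiple of $k$. Thus, for a constant $A'$, the following fails with probability at most $C2^{-k}$:
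$$\text{every chain of successive generators has at most }A'k\text{ nodes from phase }k. \tag{19}$$

If (18) and (19) hold for all $k\ge k_0$, following generators backward shows that every node lies within
$$\sum_{k\ge k_0}A'k\,s_k\le Ck_0^2\,2^{-k_0} \tag{20}$$
of an initial node.

### D. The Number of Nodes

To verify (14), we must show that the node count grows slowly enough. If $d=1$, case (ii) is contained in case (i), so assume $d\ge2$ in case (ii). Let $\beta=1/(2q)$ in case (i) and $\beta=4/7$ in case (ii). In both cases,
$$\beta<1-p/q. \tag{21}$$
Indeed, the right side is $1/q$ in case (i) and $(d+1)/(d+3)\ge3/5$ in case (ii).

**Lemma 2.** *With probability tending to one as $k_0\to\infty$, uniformly over the initial nodes,*
$$n_k\le Ck^\beta\epsilon_k^{-p}\qquad\text{for all }k\ge k_0. \tag{22}$$

*Proof in case (i).* By (17) and Jensen's inequality, $\mathbb E\big(\epsilon_k^{-1}\int f_k\big)^{4q}\le C$. This also holds for $k=k_0$. By Markov's inequality, $\int f_k\le k^\beta\epsilon_k$ except with probability $Ck^{-2}$.

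On this event, Lemma 1(c) shows that the number of insertions in phase $k$ is dominated by a binomial variable with parameters $N_k$ and $Ck^\beta\epsilon_k$. Its mean is of order $k^\beta\epsilon_k^{-p}$, since $p=q-1\ge1$. By Chebyshev's inequality, it exceeds twice its mean with probability at most $C2^{-k}$. Summing over phases and adding the initial nodes proves (22).

*Proof in case (ii).* Here $q=d+m$. Throughout this proof, $C$ and $\kappa$ are independent of $\alpha$, and $k_0$ is chosen after $\alpha$. Let $E_k$ be the event that (19) holds in all phases up to $k$. We prove
$$\mathbb E\big[n_k^2\,\mathbf 1_{E_k}\big]\le C\epsilon_k^{-2d}. \tag{23}$$

*Encoding pairs of nodes.* Call a non-initial node a *source* if it satisfied the first alternative in (15) when inserted, and an *offspring* otherwise. A *root* is a source or an initial node. Following generators backward from any node until the first root gives its *line*.

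Two lines are either disjoint or share an initial segment. An ordered pair of nodes is therefore determined by a *pattern* consisting of:

- the roots of the two lines, which may coincide, each given as an initial node or an iteration index;
- three disjoint sets of iteration indices, for the offspring on both lines, on the first only, and on the second only.

Indices increase along each line, so a pattern prescribes the generator of each of its offspring. On $E_k$, only patterns with at most $2A'i\le N_i/2$ samples from each phase $i$ occur. We restrict attention to these patterns.

*Probability of a pattern.* Fix a pattern with $g_i$ offspring in phase $i$. Give each of its samples in phase $i$ a *size* $z$, equal to $\epsilon_i^{-1}$ times the left side of the relevant alternative in (15). For offspring, use the prescribed generator. Let $Z_i$ be the largest size in phase $i$, or zero if there is none.

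Condition on the samples of the pattern, which determine all sizes. Suppose that the pattern occurs, that $i>k_0$, and that $Z_i>0$. By (15) and (17), the samples of phase $i-1$ then avoid an open ball of radius $Z_i\epsilon_i/C_1^2$ around a known point $\underline x$. At least $N_{i-1}/2$ of these samples are outside the pattern. By (12), they avoid that ball with probability at most $e^{-2\kappa Z_i^q}$.

These avoidance events are conditionally independent for different $i$. In phase $k_0$, occurrence of the pattern requires $Z_{k_0}\le C$. Consequently,
$$\mathbb P(\text{the pattern occurs})\le C\,\mathbb E\prod_ie^{-2\kappa Z_i^q}.$$
A maximum is at least an average, and there are at most two sources. Hence
$$e^{-2\kappa Z_i^q}\le\prod_{\text{sources in phase }i}e^{-\kappa z^q/2}\prod_{\text{offspring in phase }i}e^{-\kappa z^q/g_i}.$$

We integrate out the samples in decreasing order of index. Given its prescribed generator, an offspring of size at most $t$ has its mean in a ball of radius $t\epsilon_i$. Given that mean, its covariance lies in a ball of radius $t\epsilon_i/\alpha$. Uniform sampling therefore gives $\mathbb P(z\le t)\le C\alpha^{-m}(t\epsilon_i)^q$, and so
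$$\mathbb E\,e^{-\kappa z^q/g_i}\le C\alpha^{-m}\epsilon_i^q\,g_i .$$
For a source, $\mathbb P(z\le t)\le C(t\epsilon_i)^m$, so $\mathbb E\,e^{-\kappa z^q/2}\le C\epsilon_i^m$.

*Summing over patterns.* There are at most $(3N_i)^g/g!$ ways to choose $g$ offspring indices in phase $i$ and distribute them among the three sets. Since $g^g\le e^gg!$, the offspring of that phase contribute a factor of at most
$$1+\sum_{g\ge1}\frac{(3N_i)^g}{g!}\big(C\alpha^{-m}\epsilon_i^qg\big)^g\le\sum_{g\ge0}(C\alpha^{-m})^g\le2,$$
provided that $\alpha\ge\alpha_0$. This defines $\alpha_0$.

Summing over the choice of a source in phase $j$ contributes at most $CN_j\epsilon_j^m\le C\epsilon_j^{-d}$. Initial nodes obey the same bound if we assign them to phase $k_0$. No offspring precedes the earlier root. Therefore
$$\mathbb E\big[n_k^2\,\mathbf 1_{E_k}\big]\le C\sum_{k_0\le j\le j'\le k}\epsilon_j^{-d}\,\epsilon_{j'}^{-d}\,2^{k-j}\le C\epsilon_k^{-2d},$$
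where the last step uses $d\ge2$. This proves (23).

Markov's inequality now gives $\mathbb P\big(E_k\cap\{n_k>k^{4/7}\epsilon_k^{-d}\}\big)\le Ck^{-8/7}$. These bounds and the failure probabilities of (19) are summable, which proves the lemma. ∎

### E. Completion of the Proof

For large $k_0$, the statements (18), (19), and (22) hold for all $k\ge k_0$ with conditional probability at least $1/2$. On this event, (16) and (22) give
$$\eta_n\ge\kappa\,k^{(1-\beta)/p}\epsilon_k$$
throughout phase $k$. By (21), $(1-\beta)/p>1/q$. Hence $\eta_n\ge s_k$ in every phase, once $k_0$ is large enough.

Thus (14) always holds, and by induction on the iterations the algorithm creates exactly the nodes of the unscaled process. Each initial node is within $\epsilon_{k_0}$ of a belief with $x=x_0$ or $P=\rho I$. By (20), the conclusion of Theorem 3 holds as soon as $\epsilon_{k_0}+Ck_0^22^{-k_0}\le\zeta$. The event that produced the initial nodes has positive probability, which completes the proof. ∎
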